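# A Proof of the Tightness Criterion for the Generalized Empirical Process in $D[0,1]$ without Chaining

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Ziemba's version of the Shao–Yu moment criterion for tightness of the generalized empirical process in $D[0,1]$ with the $J_1$ topology, under the original assumptions on the distribution function, the kernel and the bandwidths. The criterion forces the *downward* increments of the process to obey one tail bound at every scale, uniformly in the sample size. A single first-moment computation then controls all of them at once. No chaining, maximal inequality or grid depending on the sample size is needed.

## 1. Introduction

Consider identically distributed random variables (r.v.'s) $X_1,X_2,\ldots$ with distribution function (d.f.) $F$. Given a d.f. $K$, called the kernel, and bandwidths $h_{n,j}>0$, one may estimate $F$ by

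$$\widetilde F_n(x)=\frac1n\sum_{j=1}^n K\Big(\frac{x-X_j}{h_{n,j}}\Big). \tag{1}$$

The choice $K=I_{[0,\infty)}$ gives the empirical d.f. The choice $h_{n,j}=h_n$ gives the kernel estimator studied by Cai and Roussas [1], and $h_{n,j}=h_j$ gives the recursive estimator of Li et al. [2]. Ziemba [3] calls

$$\alpha_n(x)=\sqrt n\,\big[\widetilde F_n(x)-E\widetilde F_n(x)\big],\qquad x\in[0,1], \tag{2}$$

the *generalized empirical process* and works under the following assumptions.

**A1:** The $X_j$ take values in $[0,1]$, and $F$ is twice differentiable on $\mathbf R$ with $F'$ and $F''$ bounded.

**A2:** The d.f. $K$ has a bounded derivative, $\int u\,dK(u)=0$ and $\int u^2\,dK(u)<\infty$.

**A3:** $h_{n,j}\to0$ and $nh_{n,j}^4\to0$ as $j,n\to\infty$ with $j\le n$.

Shao and Yu [4] obtained tightness of the standard empirical process of a stationary uniform sequence from an inequality of the form

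$$E|\alpha_n(x)-\alpha_n(y)|^p\le C\big(|x-y|^{p_1}+n^{-p_2/2}|x-y|^{p_3}\big). \tag{3}$$

The main theorem of [3] states their criterion for the process (2), under A1–A3 and without stationarity. Our aim is a simpler proof of that theorem.

The obstacle is the last term in (3), which prevents a direct use of Kolmogorov's criterion at short distances. The proof in [3] therefore passes to a grid of mesh $\epsilon/\sqrt n$ and applies the maximal inequality of Billingsley [5, Theorem 10.2] on it. The gaps are then filled by monotonicity and a bias estimate. Another standard route replaces the maximal inequality by a chaining that stops at a level depending on $n$; see, for example, Dehling et al. [6]. Davydov and Zitikis [7] give general criteria for differences of monotone processes that satisfy a moment bound above a scale depending on $n$. In each of these approaches, increments are controlled down to a cutoff, and monotonicity is used below it.

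We use monotonicity first. The process cannot fall faster than a constant times $\sqrt n$, so a fall of a given size is possible only when $n$ is large enough to make the last term in (3) harmless. This removes $n$ from the tail bound for falls. Next, a nearly shortest interval with a steep fall produces a whole square of intervals with moderately steep falls, and Fubini's theorem shows that this is unlikely. Rises are then handled on one fixed partition. Apart from the usual compactness criterion in $D[0,1]$, the only tools are Markov's inequality, Fubini's theorem and Taylor's formula.

Some of the ingredients are old. Controlling a path by a double integral of its increments is the idea of Garsia, Rodemich and Rumsey [8]. Our shortest-interval argument is a variant of the familiar device of averaging near the endpoints and absorbing a Hölder seminorm, which Mikulevičius and Xu [9] use for càdlàg paths. Bracketing a function between its values at partition points comes from the proof of the Glivenko–Cantelli theorem. What we have not seen elsewhere is the reduction of (3) to a one-sided bound free of $n$, which lets these ideas work with no cutoff. No result of [3–9] is used below.

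Section 2 contains the theorem and its complete proof. The remaining sections are complements. Section 3 covers the standard and recursive processes, and Section 4 shows that A1 cannot be weakened to smoothness on $[0,1]$ alone.

## 2. Tightness Criterion

**Theorem 1.** *Let $\alpha_n$ be defined by (2), and assume A1, A2 and A3. Suppose that (3) holds for all $x,y\in[0,1]$ and $n\in\mathbf N$, with constants*

$$C>0,\qquad p>2,\qquad p_1>1,\qquad 0\le p_3\le1,\qquad p_2>1-p_3 .$$

*Then $\{\alpha_n\}_{n\ge1}$ is tight in $D[0,1]$ with the $J_1$ topology.*

*Proof.* Write $w(g,\delta)=\sup_{|x-y|\le\delta}|g(x)-g(y)|$. By the Arzelà–Ascoli type criterion [10, Theorem 15.5], random elements $\alpha_n$ of $D[0,1]$ form a tight sequence if the r.v.'s $\alpha_n(0)$ are tight and

$$\lim_{\delta\to0}\limsup_{n\to\infty}P\big(w(\alpha_n,\delta)\ge\epsilon\big)=0\qquad\text{for all }\epsilon>0. \tag{4}$$

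Steps 1–3 prove (4), and Step 4 treats $\alpha_n(0)$. For $x\le y$, let $\Delta_n(x,y)=\alpha_n(x)-\alpha_n(y)$ denote the *fall* of $\alpha_n$ over $[x,y]$. Put

$$M=\sup F',\qquad \gamma=\frac{\min\{p_1,\,p_2+p_3\}-1}{1+p+p_2}\in(0,1),\qquad \theta=4^{-1/\gamma}<\frac14 .$$

*Step 1 (one fall).* Fubini's theorem gives

$$EK\Big(\frac{x-X_j}{h}\Big)=\int F(x-hu)\,dK(u), \tag{5}$$

so $E\widetilde F_n$ is Lipschitz with constant $M$. Since $\widetilde F_n$ is nondecreasing, for $0\le x<x+t\le1$ we have

$$\Delta_n(x,x+t)\le M\sqrt n\,t. \tag{6}$$

If $M\sqrt n\,t\ge t^\gamma$, then $n^{-1/2}\le Mt^{1-\gamma}$. Markov's inequality, (3) and the choice of $\gamma$ then give

$$P\big(|\Delta_n(x,x+t)|>t^\gamma\big)\le Ct^{-\gamma p}\big(t^{p_1}+M^{p_2}t^{(1-\gamma)p_2+p_3}\big)\le C_1t^{1+\gamma}, \tag{7}$$

where $C_1=C(1+M^{p_2})$. If instead $M\sqrt n\,t<t^\gamma$, a fall larger than $t^\gamma$ is impossible by (6). Hence, for *all* $n$ and $t$,

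$$P\big(\Delta_n(x,x+t)>t^\gamma\big)\le C_1t^{1+\gamma}. \tag{8}$$

*Step 2 (all falls).* Fix $n$ and $\delta\in(0,1]$, and let

$$Z=\iint_{\substack{0\le u<v\le1\\ v-u\le\delta}}\frac{I\big[\Delta_n(u,v)>(v-u)^\gamma\big]}{(v-u)^2}\,du\,dv .$$

The integrand is jointly measurable because the paths are right-continuous. By Fubini's theorem and (8),

$$EZ\le C_1\int_0^\delta t^{\gamma-1}\,dt=\frac{C_1\delta^\gamma}{\gamma}. \tag{9}$$

Call an interval $[x,y]\subset[0,1]$ *steep* if $\Delta_n(x,y)>2(y-x)^\gamma$. We claim that *if a path has a steep interval of length at most $\delta$, then $Z\ge\theta^2$.*

Indeed, by (6) and $\gamma<1$, the lengths of the steep intervals have a positive infimum $\ell$. Choose a steep interval $[x,y]$ whose length $t$ satisfies $t\le\delta$ and $t<2\ell$. No interval of length at most $\theta t$ is steep. Therefore, for all $u\in[x,x+\theta t]$ and $v\in[y-\theta t,y]$,

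$$\Delta_n(u,v)=\Delta_n(x,y)-\Delta_n(x,u)-\Delta_n(v,y)>2t^\gamma-4(\theta t)^\gamma=t^\gamma\ge(v-u)^\gamma .$$

These pairs satisfy $0<v-u\le t\le\delta$. They fill a square of area $\theta^2t^2$ on which the integrand of $Z$ is at least $t^{-2}$, and the claim follows.

*Step 3 (the modulus of continuity).* Let $\delta=1/m$ with $m\in\mathbf N$, and cut $[0,1]$ into $m$ closed cells of length $\delta$. Take any $n$ with $M\sqrt n\,\delta\ge\delta^\gamma$. By (7), (9) and Markov's inequality, outside an event of probability at most $C_1(1+\gamma^{-1}\theta^{-2})\delta^\gamma$ we have both $Z<\theta^2$ and $|\Delta_n(a,b)|\le\delta^\gamma$ for every cell $[a,b]$. By Step 2, no subinterval of a cell is then steep, so

$$\alpha_n(a)-2\delta^\gamma\le\alpha_n(x)\le\alpha_n(b)+2\delta^\gamma\qquad\text{for }x\in[a,b].$$

Thus $\alpha_n$ oscillates by at most $5\delta^\gamma$ on each cell, and

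$$P\big(w(\alpha_n,\delta)>10\delta^\gamma\big)\le C_1(1+\gamma^{-1}\theta^{-2})\,\delta^\gamma .$$

Since $w$ is monotone in $\delta$, this proves (4).

*Step 4 (the origin).* By A1, $F(0)=F'(0)=0$, so Taylor's formula gives $F(t)\le\frac12t^2\sup|F''|$ for all real $t$. By (5) and A2, $EK(-X_j/h)\le C_2h^2$ for some constant $C_2$. By A3, there is $J$ such that $h_{n,j}^2\le j^{-1/2}$ whenever $J\le j\le n$. As $0\le K\le1$,

$$E|\alpha_n(0)|\le\frac2{\sqrt n}\sum_{j=1}^nEK\Big(\frac{-X_j}{h_{n,j}}\Big)\le\frac2{\sqrt n}\Big(J+C_2\sum_{j=1}^nj^{-1/2}\Big)\le2J+4C_2. \tag{10}$$

Hence the r.v.'s $\alpha_n(0)$ are tight. $\square$

## 3. Tightness of the Standard and the Recursive Kernel-Type Empirical Processes

Two cases of interest lie outside the literal scope of A1–A3. The indicator kernel and the uniform d.f. are not differentiable on $\mathbf R$. Also, for recursive bandwidths, $nh_j^4$ is unbounded in $n$ for each fixed $j$. The same proof covers both cases.

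**Corollary 2.** *Let the $X_j$ take values in $[0,1]$ and have a common Lipschitz d.f. $F$. Let $K$ be any d.f., let the $h_{n,j}$ be any positive numbers, and suppose that (3) holds as in Theorem 1. Then $\{\alpha_n\}$ is tight in $D[0,1]$ if and only if $\{\alpha_n(0)\}$ is tight. In particular, $\{\alpha_n\}$ is tight in each of the following cases:*

(i) *$K=I_{[0,\infty)}$;*

(ii) *A1 and A2 hold, $h_{n,j}=h_j$ and $\sup_j jh_j^4<\infty$.*

*Proof.* Steps 1–3 apply unchanged with $M$ the Lipschitz constant of $F$, which gives sufficiency. Necessity holds because $g\mapsto g(0)$ is continuous on $D[0,1]$. In case (i), $\alpha_n(0)=0$ almost surely. In case (ii), (10) holds with a different constant. $\square$

For uniform r.v.'s, case (i) is the criterion of Shao and Yu, with no stationarity required.

## 4. The Role of Smoothness at the Boundary

The moment inequality (3) concerns only increments, and a smooth kernel does not make $\alpha_n(0)$ vanish. The next example shows that Step 4 is needed, and that the smoothness in A1 has to be understood on the whole line.

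**Example 3.** *There are uniform $[0,1]$ r.v.'s $X_j$, a kernel satisfying A2 and bandwidths $h_{n,j}=h_n$ satisfying A3 for which (3) holds with $p=4$, $p_1=p_2=2$, $p_3=1$, but $\{\alpha_n\}$ is not tight.*

*Proof.* Let $K$ be the d.f. of $W=U+V$, where $U$ and $V$ are independent and uniform on $[-3,3]$ and $[-1,1]$, respectively. Then A2 holds and $|W|\le4$. Let $\Gamma$ be the function of period $6$ that equals $\max\{0,1-|t-1|\}$ on $[0,6]$. Since $U$ is uniform over a full period, $E\Gamma(c-W)=1/6$ for every $c$.

Split $\mathbf N$ into consecutive blocks $B_1,B_2,\ldots$, where $B_l$ has $2\cdot8^l$ elements. For $j\in B_l$, put $h_j=(6\cdot2^l+2)^{-1}$, and let $s_j=1$ on the first half of $B_l$ and $s_j=-1$ on the second half. If $n\in B_l$, then $n\le3\cdot8^l$, so $h_{n,j}=h_n$ satisfies A3.

Let $\xi=\pm1$ be a fair random sign. Given $\xi$, let the $X_j$ be independent with d.f.'s

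$$t+\xi s_jh_j\Gamma(t/h_j),\qquad 0\le t\le1 .$$

These functions are nondecreasing, have Lipschitz constant at most $2$, and fix $0$ and $1$. Averaging over $\xi$ shows that each $X_j$ is uniform.

Apply (5) conditionally on $\xi$. The contributions of each completed block to $E(\alpha_n(x)\mid\xi)$ cancel. In the block containing $n$ we have $h_j=h_n$, and $\Gamma(t/h_n)$ vanishes on $[-4h_n,0]$ and on $[1,1+4h_n]$. Hence, for $x\in[0,1]$,

$$E\big(\alpha_n(x)\mid\xi\big)=\frac{\xi h_n}{\sqrt n}\,E\Gamma\Big(\frac x{h_n}-W\Big)\sum_{j=1}^ns_j=\frac{\xi h_n}{6\sqrt n}\sum_{j=1}^ns_j. \tag{11}$$

The right side does not depend on $x$. So, given $\xi$, the variable $\sqrt n\,[\alpha_n(y)-\alpha_n(x)]$ with $x<y$ is a sum of $n$ independent centered terms. Each is obtained by centering a $[0,1]$-valued r.v. of mean at most $2(y-x)$, so its second and fourth moments are at most $2(y-x)$. Expanding the fourth power gives

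$$E|\alpha_n(y)-\alpha_n(x)|^4\le12(y-x)^2+2n^{-1}(y-x),$$

which is (3).

If $n$ is the last element of the first half of $B_l$, then $s_1+\cdots+s_n=8^l$, and the absolute value of (11) is at least $2^{l/2}/(42\sqrt3)$. The conditional variance of $\alpha_n(0)$ is at most $1$. Thus $|\alpha_n(0)|\to\infty$ in probability along this subsequence, and $\{\alpha_n\}$ is not tight. $\square$
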